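# Optimal Argument Filters and Norms for Termination Proofs of Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** To prove termination of a logic program by term rewriting, one has to choose an *argument filter*, which marks the parts of terms that stay finite, and a *norm*, which measures these parts. Both are usually found by heuristics or by bounded search. We show how to compute optimal choices for the transformation of Schneider-Kamp et al. If filters may depend on the whole path from a call to a subterm, then every definite program and initial filter have a greatest admissible filter. It is regular and computable in exponential time.

We then consider linear norms that give an arbitrary non-negative real weight to every path, count nested calls with coefficient 0 or 1, and are compared weight by weight. We impose a *separability* condition, which is no restriction for left-linear rules, and compute a matrix interpretation over $\mathbb N$ that removes every dependency pair removed by any such norm. Hence, it is decidable whether termination has a proof by filters, dependency graphs, and separable norms. In particular, it is decidable whether a left-linear dependency pair problem without rules can be simplified by a matrix interpretation of *any* dimension. Without left-linearity, we prove this to be undecidable.

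**Key Words and Phrases:** logic programming, termination analysis, dependency pairs, argument filters, matrix interpretations, decidability

## 1. INTRODUCTION

Automated termination proofs for logic programs have two ingredients. The first determines which parts of a call are finite and ground. The second measures these parts and shows that the measure decreases.

Schneider-Kamp et al. [2009] transform any definite logic program into a term rewrite system (TRS) over possibly infinite terms. In their approach, the first ingredient is an argument filter and the second is an order in the dependency pair (DP) framework [Arts and Giesl 2000; Giesl et al. 2005]. They observe that after the transformation, a proof can fail because

- (I) no useful filter satisfies the required *variable condition*, or
- (II) a suitable order lies outside the range that the tool searches.

In this paper, we remove the search from both steps, for filters and for a large class of linear norms. We discuss (I) in Section 1.1 and (II) in Section 1.2.

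### 1.1 The Limits of Argument Filters

An argument filter $\pi$ keeps a set $\pi(f)$ of argument positions for every symbol $f$. The variable condition demands that each variable kept on the right-hand side of a rule is kept on its left-hand side. A violation can usually be repaired in several incomparable ways. For this reason, Schneider-Kamp et al. develop five refinement heuristics. Sometimes none of the repairs is good enough.

*Example 1.1.* Consider the queries $\mathsf{start}(t)$ with $t$ finite and ground.

```
start(N) :- gen(N,L), chk(L).
gen(0,[]).     gen(s(N),[N,Y|L]) :- gen(N,L).
chk([]).       chk([X,Y|L]) :- nat(X), chk(L).
nat(0).        nat(s(X)) :- nat(X).
```

The list built by $\mathsf{gen}$ alternates between numbers and free variables, and $\mathsf{chk}$ only inspects the numbers. To handle $\mathsf{chk}$ and $\mathsf{nat}$, a filter must keep this list and both arguments of the list constructor $\bullet$. But then it also keeps the unknown elements $Y$.

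We therefore let a filter be an arbitrary set of *paths*. The variable condition is then closed under union, so the competing repairs have a common improvement.

Paths have been used before to describe modes [Ueda and Morita 1994] and types [Charatonik et al. 2000]. Our algorithm for filters is a form of reachability analysis for alternating pushdown systems [Bouajjani et al. 1997].

### 1.2 Inference of Norms

The choice of norms is a long-standing obstacle to automation [Decorte et al. 1993]. One can derive norms from types [Bossi et al. 1992; Bruynooghe et al. 2007] or solve constraints for the coefficients of a template [Decorte et al. 1999]. For matrix interpretations [Endrullis et al. 2008], tools fix a dimension and a bound on the entries. In all these cases, a failed search says nothing about larger templates. For general TRSs, even the existence of a one-dimensional linear interpretation over $\mathbb N$ is undecidable [Mitterwallner et al. 2024].

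We give every path its own real weight, so the search space has infinite dimension. Our results are the following.

- **(A)** There is a greatest admissible filter. It is regular and computable (Theorem 3.4).
- **(B)** One can compute a matrix interpretation over $\mathbb N$ that is as powerful as all *separable* norms together (Theorem 5.4). So provability by filters, dependency graphs, and separable norms is decidable for every definite program (Theorem 5.5).
- **(C)** For DP problems without rules, the existence of a matrix interpretation that removes a pair is decidable if the pairs are left-linear (Corollary 5.6) and undecidable in general (Theorem 6.1). No bound on the dimension is assumed.

The closest work to (B) comes from resource analysis. Hofmann and Rodriguez [2012] introduced linear constraints between infinite trees of numbers. Bauer et al. [2018] decide their satisfiability when each inequality has a single summand on its greater side, whereas the general case is at least as hard as the Skolem problem. Left-linear rules produce inequalities of this one-sided shape, so for them the mere existence of weights is close to that result.

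We go further in three respects. First, the summand that pays for a weight may be chosen anew for every path. This matters because the TRSs of logic programs are hardly ever left-linear. Second, arbitrary real solutions can be replaced by finite matrices over $\mathbb N$. Third, we prove the unrestricted problem undecidable.

### 1.3 Structure of the Paper

Section 2 contains the preliminaries and Section 3 constructs the greatest filter. We introduce our norms in Section 4 and compute optimal ones in Section 5. Section 6 proves undecidability. Section 7 treats examples and limitations, and Section 8 concludes.

## 2. PRELIMINARIES ON LOGIC PROGRAMMING AND REWRITING

### 2.1 The Transformation

Let $\mathcal P$ be a definite program, executed from left to right. Let $\Sigma$ be its finite set of function symbols, including a constant. Terms over $\Sigma$ are called *data terms*. They may be infinite, except in clauses and rules.

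We recall the TRS $\mathcal R_{\mathcal P}$ of Schneider-Kamp et al. [2009]. A fact $p(\vec s)$ becomes $p_{in}(\vec s)\to p_{out}(\vec s)$. A clause $p(\vec s)$ :- $p_1(\vec s_1),\dots,p_k(\vec s_k)$ becomes

$$
\begin{aligned}
p_{in}(\vec s)&\to u_1(p_{1,in}(\vec s_1),\vec X_1)\\
u_i(p_{i,out}(\vec s_i),\vec X_i)&\to u_{i+1}(p_{i+1,in}(\vec s_{i+1}),\vec X_{i+1})\qquad(1\le i<k)\\
u_k(p_{k,out}(\vec s_k),\vec X_k)&\to p_{out}(\vec s).
\end{aligned}
$$

The symbols $u_i$ are fresh for each clause, and $\vec X_i$ lists the variables of $\vec s,\vec s_1,\dots,\vec s_{i-1}$. The symbols $p_{in}$ and $u_i$ are *defined*.

The set $DP(\mathcal R_{\mathcal P})$ of dependency pairs contains $\ell^\sharp\to t^\sharp$ for every rule $\ell\to r$ and every subterm $t$ of $r$ with defined root. Here $\sharp$ replaces the root $p_{in}$ or $u_i$ by a fresh symbol $P_{in}$ or $U_i$.

Let $\Omega$ be the set of all these new symbols. The symbols $u_i$ and $U_i$ are *nesting*. A *control term* has a root from $\Omega$ and data terms as arguments, except that the first argument of a nesting symbol is again a control term. Each occurrence of an $\Omega$-symbol, together with its data arguments, is a *frame*. Both sides of all rules and pairs are control terms.

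The queries of interest are given by an initial argument filter $\pi$. A *$\pi$-query* is an atom over rational terms that becomes finite and ground when the arguments not kept by $\pi$ are deleted.

**Theorem 2.1** (Soundness of the Transformation [Schneider-Kamp et al. 2009, Thm. 3.7]). *Let the variables of rules range over possibly infinite constructor terms. Suppose that $p_{in}(\vec t)$ terminates for $\mathcal R_{\mathcal P}$ whenever $\vec t$ are data terms and $\pi(p(\vec t))$ is finite and ground. Then all $\pi$-queries terminate without occur check, and hence also with it.*

It suffices to consider ground data terms. Take any reduction as in Theorem 2.1. In all data arguments, replace each maximal subterm whose root is not in $\Sigma$ by a fixed constant. The data arguments of rules only contain $\Sigma$-symbols and variables, so this is again a reduction, and the filtered start term is unchanged. From now on, all substitutions map variables to ground data terms.

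### 2.2 Paths and Places

A *step* $f.i$ consists of a symbol and one of its argument positions. Let $A$ be the set of steps of $\Sigma$-symbols.

A *data path* is a word $z\in A^*\Sigma$. For a ground data term $t$, the set $L(t)$ contains one data path for every node of $t$: the steps leading to the node, followed by the symbol at the node. For example,

$$L([\mathsf 0])=\{\;\bullet,\quad \bullet.1\;\mathsf 0,\quad \bullet.2\;[\,]\;\}.$$

An *address* is a word $\omega.i\,y$, where $i$ is a data argument of $\omega\in\Omega$ and $y\in A^*$. It leads from the root of a frame to a data subterm. If $t$ is a side of a rule or pair, then $occ(t,X)$ is the set of addresses of the variable $X$ in $t$. The frames of such a term have different roots, so different occurrences have different addresses.

A *place* is a symbol $\omega\in\Omega$ or a word $\omega.i\,z$ with a data path $z$. The places of a ground frame $\omega(t_1,\dots,t_n)$ are $\omega$ and all $\omega.i\,z$ where $t_i$ is a data argument and $z\in L(t_i)$.

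## 3. OPTIMAL ARGUMENT FILTERS

We first extend the termination criterion of Schneider-Kamp et al. to sets of places. Then we compute the best such set and compare it with ordinary filters.

### 3.1 Path Filters

**Definition 3.1** (Path Filter). A *path filter* is a set $\Pi$ of places with $\Omega\subseteq\Pi$. A ground control term is *$\Pi$-finite* if each of its frames has only finitely many places in $\Pi$. The filter is *admissible* for $\mathcal P$ and $\pi$ if the following conditions hold.

1. For every $\ell\to r\in\mathcal R_{\mathcal P}\cup DP(\mathcal R_{\mathcal P})$, variable $X$, and data path $z$: if $\beta z\in\Pi$ for some $\beta\in occ(r,X)$, then $\alpha z\in\Pi$ for some $\alpha\in occ(\ell,X)$.
2. If $P_{in}.i\,z\in\Pi$, then $i\in\pi(p)$, and $j\in\pi(f)$ for all steps $f.j$ in $z$.

**Definition 3.2** (Chain). A *DP problem* is a triple $(\mathcal D,\mathcal R,\Pi)$ of a finite set of pairs, a finite set of rules, and a path filter. A *chain* is a sequence of pairs $s_i\to t_i\in\mathcal D$ with substitutions $\sigma_i$ and reductions $t_i\sigma_i\to_{\mathcal R}^*s_{i+1}\sigma_{i+1}$. Moreover, $s_1\sigma_1$, all $t_i\sigma_i$, and all terms of these reductions must be $\Pi$-finite. The problem is *finite* if it has no infinite chain.

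**Theorem 3.3** (Termination by Path Filters). *If $\Pi$ is admissible and $(DP(\mathcal R_{\mathcal P}),\mathcal R_{\mathcal P},\Pi)$ is finite, then all $\pi$-queries terminate, with and without occur check.*

*Proof.* Otherwise, Theorem 2.1 yields a non-terminating ground term $p_{in}(\vec t)$ with $\pi(p(\vec t))$ finite. We use the argument of Arts and Giesl [2000].

Consider a non-terminating control term whose proper subterms terminate. An infinite reduction from it contains a first root step $\ell\sigma\to r\sigma$. As data terms are irreducible, a smallest non-terminating subterm of $r\sigma$ is $t\sigma$ for a subterm $t$ of $r$ with defined root. So $\ell^\sharp\to t^\sharp$ is a dependency pair. Repeating this gives an infinite sequence of instantiated pairs, connected by reductions and starting with $P_{in}(\vec t)$.

The first term is $\Pi$-finite by Condition 2. Moreover, if $\ell\sigma$ is $\Pi$-finite for a rule or pair $\ell\to r$, then so is $r\sigma$. Indeed, all but finitely many places of $r\sigma$ have the form $\beta z$ with $\beta\in occ(r,X)$ and $z\in L(X\sigma)$. If $\beta z\in\Pi$, then by Condition 1 some place $\alpha z$ of $\ell\sigma$ is in $\Pi$. This holds for only finitely many $z$. Thus, the sequence is an infinite chain. ∎

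### 3.2 The Greatest Filter

**Theorem 3.4** (Greatest Filter). *For every definite program $\mathcal P$ and initial filter $\pi$, there is a greatest admissible path filter $\Pi^*$. It is regular, and an automaton for it can be computed in time exponential in the size of $\mathcal R_{\mathcal P}$.*

*Proof.* Condition 1 is a finite set of *clauses* $\beta\Rightarrow B$, each meaning that for all $z$, $\beta z\in\Pi$ implies $\alpha z\in\Pi$ for some $\alpha\in B$.

To express Condition 2 in this form, we introduce an auxiliary first step $*$. We add the clause $P_{in}.i\Rightarrow\{*\}$ if $i\in\pi(p)$, and $*\,f.j\Rightarrow\{*\}$ if $j\in\pi(f)$. For all other $i$ and $j$, we add these clauses with $\varnothing$ instead of $\{*\}$. By induction on $z$, a solution can contain $*z$ only if $\pi$ keeps all steps of $z$. Conversely, adding all these words $*z$ to an admissible filter yields a solution. So it suffices to find the greatest solution of the clauses.

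Let $Q$ consist of all addresses of length one and all non-empty prefixes of addresses in the clauses. A set $d\subseteq Q$ is *closed* if it meets $B$ whenever $\beta\Rightarrow B$ is a clause and $\beta\in d$. For $a\in A$, a set $d'$ is an *$a$-successor* of $d$ if

$$\alpha\in d'\iff\alpha a\in d\qquad\text{whenever }\alpha,\alpha a\in Q.$$

Let $\mathcal F$ be the largest family of closed sets in which each member has an $a$-successor in $\mathcal F$ for every $a$. It is computed by repeatedly deleting sets that violate this requirement.

Closedness and the successor relations are preserved by unions. Hence, $\mathcal F$ is closed under union, and it contains $\varnothing$. So $\mathcal F$ has a greatest member $d_0$, and each $d\in\mathcal F$ has a greatest $a$-successor $\delta_a(d)\in\mathcal F$. Define

$$d(f)=d_0\quad\text{for } f\in\Sigma,\qquad d(az)=\delta_a(d(z)).$$

For addresses $\alpha$ of length one, put $\alpha z\in\Pi^*$ iff $\alpha\in d(z)$. By the successor property, this equivalence extends to all $\alpha\in Q$. Since every $d(z)$ is closed, $\Pi^*$ is a solution.

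Now let $\Pi$ be any solution and let $e(z)=\{\alpha\in Q\mid\alpha z\in\Pi\}$. These sets are closed and $e(az)$ is an $a$-successor of $e(z)$, so they all belong to $\mathcal F$. Hence $e(f)\subseteq d(f)$. If $e(z)\subseteq d(z)$, then $e(az)\cup d(az)$ is an $a$-successor of $d(z)$ in $\mathcal F$, and therefore $e(az)\subseteq d(az)$. By induction, $\Pi\subseteq\Pi^*$.

The functions $\delta_a$ form an automaton that reads data paths from right to left. It has at most $2^{|Q|}$ states, and $|Q|$ is linear in the size of $\mathcal R_{\mathcal P}$. ∎

### 3.3 Comparison with Argument Filters

For an ordinary argument filter $\pi'$, let $\Pi(\pi')$ be the set of places all of whose steps are kept by $\pi'$. A *$\pi'$-chain* in the sense of Schneider-Kamp et al. is a chain whose terms become finite and ground under $\pi'$.

**Theorem 3.5** (Subsumption of Argument Filters).

*(a) If $\Pi(\pi')\subseteq\Pi^*$, then every chain for $\Pi^*$ is a $\pi'$-chain.*

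*(b) This inclusion holds if $\pi'$ refines $\pi$, satisfies the variable condition for $\mathcal R_{\mathcal P}\cup DP(\mathcal R_{\mathcal P})$, and keeps the first arguments of nesting symbols.*

*Proof.* (a) Each node of the filtered term corresponds to a place of some frame in $\Pi(\pi')$. For a $\Pi^*$-finite term, there are finitely many of these.

(b) We show that $\Pi(\pi')$ is admissible. Refinement means that $\pi'(P_{in})\subseteq\pi(p)$ and $\pi'(f)\subseteq\pi(f)$, which gives Condition 2. For Condition 1, let $\beta z\in\Pi(\pi')$ with $\beta\in occ(r,X)$. As $\pi'$ keeps all frames, $X$ occurs in $\pi'(r)$ and hence in $\pi'(\ell)$. So all steps of some $\alpha\in occ(\ell,X)$ are kept, and $\alpha z\in\Pi(\pi')$. ∎

All heuristics of Schneider-Kamp et al., except the plain outermost one, produce filters as in (b). By (a), their DP processors can also be used with any other argument filter contained in $\Pi^*$. Such a filter need not satisfy the variable condition, and it may change from one proof step to the next.

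## 4. NORMS FOR INFINITARY CONSTRUCTOR REWRITING

A filter says whether a place is counted. A norm says how much it counts.

### 4.1 The Norm Processor

**Definition 4.1** (Norm). A *norm* $(w,J)$ consists of a function $w$ from places to $\mathbb R_{\ge0}$ and a set $J$ of nesting symbols. In a control term, the outermost frame is *counted*. The frame directly inside a counted frame with root $\omega$ is counted iff $\omega\in J$. For a ground control term $t$, its value $\|t\|\in[0,\infty]$ is the sum of the weights of all places of all its counted frames.

From now on, $occ(t,X)$ only refers to counted frames. Similarly, $pl(t)$ denotes the places of the non-variable nodes in the counted frames of $t$.

**Definition 4.2** (Orientation). A norm *orients* $\ell\to r$ if

$$\sum_{\alpha\in occ(\ell,X)}w(\alpha z)\;\ge\sum_{\beta\in occ(r,X)}w(\beta z)\qquad\text{for all variables }X\text{ and data paths }z,\tag{V}$$

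$$\sum_{c\in pl(\ell)}w(c)\;\ge\sum_{c\in pl(r)}w(c).\tag{C}$$

It is a *norm for* $(\mathcal D,\mathcal R,\Pi)$ if it orients $\mathcal D\cup\mathcal R$ and $w$ vanishes outside $\Pi$. It then *removes* those pairs for which (C) is strict.

**Theorem 4.3** (Norm Processor). *Let $\mathcal D_>$ be the pairs removed by a norm for $(\mathcal D,\mathcal R,\Pi)$. If $(\mathcal D\setminus\mathcal D_>,\mathcal R,\Pi)$ is finite, then so is $(\mathcal D,\mathcal R,\Pi)$.*

*Proof.* For each side $t$ of a rule or pair,

$$\|t\sigma\|=\sum_{c\in pl(t)}w(c)+\sum_X\;\sum_{z\in L(X\sigma)}\;\sum_{\alpha\in occ(t,X)}w(\alpha z).$$

Hence $\|\ell\sigma\|\ge\|r\sigma\|$ for all rules and pairs. There is also an $\varepsilon>0$ with $\|\ell\sigma\|\ge\|r\sigma\|+\varepsilon$ for all pairs in $\mathcal D_>$. A rewrite step inside a control term either replaces a summand $\|\ell\sigma\|$ by $\|r\sigma\|$ or affects no counted frame.

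The first term of a chain has a finite value, since $w$ vanishes outside $\Pi$. So pairs from $\mathcal D_>$ occur only finitely often in a chain. ∎

We also use the *dependency graph processor*. Its graph has an arc from $s\to t$ to $s'\to t'$ if $t$ unifies with a variant of $s'$ without occur check, after replacing any nested call in $t$ by a fresh variable. Consecutive pairs of a chain are connected by an arc. Thus, $\mathcal D$ may be replaced by those strongly connected components that contain an arc.

Matrix interpretations are finite descriptions of norms.

**Definition 4.4** (Matrix Interpretation). A *matrix interpretation* for $J$ maps data terms to vectors and control terms to numbers:

$$[f](x_1,\dots,x_n)=b_f+\sum_iN_{f.i}\,x_i,\qquad[\omega](x_1,\dots,x_n)=b_\omega+\sum_{i\text{ data}}\rho_{\omega.i}\,x_i\quad(+\,x_1\text{ if }\omega\in J).$$

The vectors $b_f$, square matrices $N_{f.i}$, numbers $b_\omega$, and rows $\rho_{\omega.i}$ are non-negative. The interpretation *orients* $\ell\to r$ if all coefficients of the affine form $[\ell]-[r]$ are non-negative, and *strictly* if the constant coefficient is positive.

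Its norm is given by $w(\omega)=b_\omega$ and

$$w(\omega.i\;a_1\cdots a_k\,f)=\rho_{\omega.i}N_{a_1}\cdots N_{a_k}b_f.$$

If the interpretation orients a rule, or orients it strictly, then so does its norm.

### 4.2 Separable Norms

In (V), several occurrences on the left may jointly pay for one occurrence on the right. Section 6 shows that this makes the existence of norms undecidable. We restrict it as follows.

**Definition 4.5** (Separable Norm). Fix $\mathcal D$, $\mathcal R$, and $J$. A weight function $w$ is *unsplit* if the following holds for all $\ell\to r\in\mathcal D\cup\mathcal R$, all $X$, and all $z$.

- If $occ(\ell,X)=\varnothing$, then $w(\beta z)=0$ for all $\beta\in occ(r,X)$.
- Otherwise, there is a map $\tau:occ(r,X)\to occ(\ell,X)$, which may depend on $z$, with

$$w(\alpha z)\;\ge\sum_{\tau(\beta)=\alpha}w(\beta z)\qquad\text{for all }\alpha\in occ(\ell,X).$$

A norm is *separable* if its weight function is a finite sum of unsplit functions.

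The summands need not satisfy (C). Moreover, they need not be bounded or computable.

**Lemma 4.6** (Classes of Separable Norms). *A norm satisfying (V) is separable in each of the following cases.*

*(a) All rules and pairs are left-linear.*

*(b) The norm comes from a one-dimensional interpretation in which all coefficients of variables are 0 or 1.*

*Proof.* In case (a), being unsplit is the same as (V).

In case (b), all non-zero weights $w(\alpha z)$ with the same $z$ are equal. So (V) says that the left sum has at least as many non-zero summands as the right sum. Choose $\tau$ to map the latter injectively to the former. ∎

## 5. COMPUTING OPTIMAL NORMS

In this section we fix $J$ and a DP problem $(\mathcal D,\mathcal R,\Pi)$ with regular $\Pi$.

Condition (C) only mentions finitely many weights. The task is to determine which values of these weights extend to an unsplit function. We describe these values in Section 5.1 and compute them in Section 5.2. Section 5.3 turns the result into matrices.

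### 5.1 Trees of Inequalities

Let $Q$ consist of all addresses of length one and all addresses of data subterms in $\mathcal D\cup\mathcal R$. This finite set is closed under non-empty prefixes.

Take a deterministic automaton that recognizes $\Pi$ from right to left. Let $d(z)$ be its state after reading the data path $z$, and let $\delta_y$ be its transition for $y\in A^*$. Thus $d(yz)=\delta_y(d(z))$. Each state $d$ determines a set $Q_d\subseteq Q$ such that $\alpha z\in\Pi$ iff $\alpha\in Q_{d(z)}$.

An *assignment* chooses a map $\tau$ as in Definition 4.5 for every rule or pair and every variable with $occ(\ell,X)\ne\varnothing$. There are finitely many assignments. A *strategy* $\gamma$ chooses an assignment for every $y\in A^*$. We regard $A^*$ as a tree with root $\epsilon$ in which $ay$ is a child of $y$.

For a state $d$, a *$d$-solution* is a function $W:Q\times A^*\to\mathbb R_{\ge0}$ such that for some strategy $\gamma$:

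- **(S1)** $W(\alpha,ay)=W(\alpha a,y)$ whenever $\alpha,\alpha a\in Q$.
- **(S2)** $W(\alpha,y)=0$ if $\alpha\notin Q_{\delta_y(d)}$, or if $\alpha\in occ(r,X)$ for a rule or pair with $occ(\ell,X)=\varnothing$.
- **(S3)** $W(\alpha,y)\ge\sum_{\tau(\beta)=\alpha}W(\beta,y)$ for every map $\tau$ of $\gamma(y)$.

The *root vector* of $W$ is $W(\cdot,\epsilon)$. Let $K_d\subseteq\mathbb R_{\ge0}^Q$ be the set of root vectors of $d$-solutions.

If $w$ is unsplit and vanishes outside $\Pi$, then $W_f(\alpha,y)=w(\alpha yf)$ is a $d(f)$-solution for each $f\in\Sigma$. Conversely, take any $d(f)$-solutions $W_f$ and any weights for $\Omega$. Put $w(\omega.i\,yf)=W_f(\omega.i,y)$. By (S1), $w(\alpha yf)=W_f(\alpha,y)$ for all $\alpha\in Q$. So $w$ is unsplit and vanishes outside $\Pi$.

Now fix $d$ and $\gamma$. We call the pairs $(\alpha,y)$ *unknowns*, and those in (S2) *zero unknowns*. Read each equation (S1) as two inequalities. Then (S1) and (S3) consist of inequalities

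$$W(c)\ge W(c_1)+\dots+W(c_k).$$

For $k\ge1$, we regard such an inequality as a *production* $c\to c_1\cdots c_k$.

A *derivation* from $c$ is a finite tree of unknowns with root $c$, where each inner node and its children form a production. Its *yield* is the vector $m\in\mathbb N^Q$ in which $m_\beta$ is the number of leaves $(\beta,\epsilon)$.

**Definition 5.1** (Safety and Profile). A strategy $\gamma$ is *safe* for $I\subseteq Q$ if for all $\beta\in I$:

1. no derivation from a zero unknown has a leaf $(\beta,\epsilon)$, and
2. for each unknown $c$, the numbers $m_\beta$ in the yields of derivations from $c$ are bounded.

The *profile* $M(\gamma,I)\subseteq Q\times\mathbb N^I$ contains $(\alpha,m)$ iff some derivation from $(\alpha,\epsilon)$ has a yield that is at least $m$ on $I$.

The bound in Condition 2 may depend on $c$. The profile of a safe strategy is finite and downward closed. For a finite $M\subseteq Q\times\mathbb N^I$, define the rational polyhedral cone

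$$C(I,M)=\{\,v\in\mathbb R_{\ge0}^Q\mid v_\beta=0\text{ for }\beta\notin I,\ \ v_\alpha\ge m\cdot v\text{ for }(\alpha,m)\in M\,\}.$$

**Lemma 5.2** (Root Vectors). *$K_d$ is the union of the cones $C(I,M(\gamma,I))$ where $\gamma$ is safe for $I$. Every vector in $K_d\cap\mathbb N^Q$ is the root vector of a $d$-solution with values in $\mathbb N$.*

*Proof.* Let $W$ be a solution with strategy $\gamma$ and root vector $v$. Let $I=\{\beta\mid v_\beta>0\}$. By induction on derivations, $W(c)\ge m\cdot v$ for every yield $m$ from $c$. Now $W(c)$ is finite, and it is 0 for zero unknowns. So $\gamma$ is safe for $I$, and $v\in C(I,M(\gamma,I))$.

Conversely, let $\gamma$ be safe for $I$ and let $v\in C(I,M(\gamma,I))$. Define $W(c)$ as the maximum of $m\cdot v$ over all yields $m$ from $c$. It exists by Condition 2. Combining maximal derivations from $c_1,\dots,c_k$ shows that $W$ satisfies each production $c\to c_1\cdots c_k$. Condition 1 gives (S2).

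The derivation with a single node shows $W(\alpha,\epsilon)\ge v_\alpha$, and the definition of the cone gives the converse inequality. Finally, $W$ has values in $\mathbb N$ if $v$ does. ∎

### 5.2 A Finite Description

There may be uncountably many strategies. We show that finitely many suffice, and we find their profiles by queries to a decidable logic. The query scheme follows an idea of Valk and Jantzen [1985].

*WMSO+U* is monadic second-order logic with quantification over finite sets, extended by a quantifier which says that a formula holds for arbitrarily large finite sets. Bojańczyk and Toruńczyk [2012] prove that it is decidable whether a given WMSO+U sentence holds in some labelling of the infinite binary tree by a finite alphabet. By the usual encoding, this carries over to the tree $A^*$. The case $A=\varnothing$ is trivial.

**Lemma 5.3** (Finite Description). *One can compute finitely many rational polyhedral cones whose union is $K_d$.*

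*Proof.* A strategy is a labelling of $A^*$ by a finite alphabet. We first express derivability and safety in WMSO+U.

*Reachability.* Write $c\rightsquigarrow c'$ if $c'$ occurs in a derivation from $c$. A set of unknowns is a $Q$-indexed tuple of sets of nodes. The productions are first-order definable from the labels and the child relations. Since $\rightsquigarrow$ is reachability along finite paths, it is definable in weak monadic second-order logic. The zero unknowns are definable too, because $\delta_y(d)$ is computed by a finite automaton along the path from the root to $y$.

*Derivability.* For $m\in\mathbb N^I$, let $Der_m(c)$ say that some derivation from $c$ has a yield of at least $m$ on $I$. We define this formula by induction on the sum of the entries of $m$.

If the sum is 0, then the formula is true. If it is 1 and $m_\beta=1$, then the formula is $c\rightsquigarrow(\beta,\epsilon)$. Otherwise, it says that there are a production $c_0\to c_1\cdots c_k$ with $c\rightsquigarrow c_0$ and a decomposition $m=m^1+\dots+m^k$, such that $m^j\ne m$ and $Der_{m^j}(c_j)$ for all $j$. To see that this is correct, take $c_0$ to be the lowest common ancestor of the leaves witnessing $m$.

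*Safety.* Condition 1 is a statement about reachability. For Condition 2, fix $\beta$ and call $c$ *live* if $c\rightsquigarrow(\beta,\epsilon)$. Write $c\succ c'$ if there are a production $c_0\to c_1\cdots c_k$ and indices $i\ne j$ such that

$$c\rightsquigarrow c_0,\qquad c_i\rightsquigarrow c',\qquad c'\text{ and }c_j\text{ are live}.$$

This relation is definable and transitive.

A sequence of $n\ge 1$ steps of $\succ$ from $c$ gives a derivation with at least $n+1$ leaves $(\beta,\epsilon)$. Conversely, let $k\ge2$ bound the length of all productions, and consider a derivation with more than $k^n$ such leaves. Some branch to such a leaf contains more than $n$ nodes at which at least two subtrees contain such leaves. This gives a sequence of more than $n$ steps of $\succ$.

So Condition 2 fails iff there are arbitrarily long $\succ$-sequences from some $c$. By transitivity and the pigeonhole principle, this holds iff

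- $c\succ c$ for some $c$, or
- for some $c$ and some $\alpha\in Q$, there are arbitrarily large finite sets $Y\subseteq A^*$ such that the unknowns $(\alpha,y)$ with $y\in Y$ are pairwise $\succ$-comparable and satisfy $c\succ(\alpha,y)$.

Both statements belong to WMSO+U.

*The algorithm.* For each $I\subseteq Q$, we build a list $M_1,M_2,\dots$ of profiles of strategies that are safe for $I$. Given $M_1,\dots,M_n$, we ask whether some safe $\gamma$ satisfies

$$M_i\not\subseteq M(\gamma,I)\qquad\text{for all }i\le n.$$

Since the $M_i$ are finite, this is a satisfiability question in WMSO+U.

If the answer is yes, we enumerate the finite downward closed sets $M$ that contain no $M_i$. For each of them, we ask whether some safe $\gamma$ has $M(\gamma,I)=M$. This is expressible as well, since $M$ is finite and its complement has finitely many minimal elements. Eventually the answer is yes, and we put $M_{n+1}=M$.

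By Dickson's and Higman's lemmas [Higman 1952], the finite downward closed subsets of $Q\times\mathbb N^I$ are well-quasi-ordered by inclusion. No member of our list contains an earlier one, so the construction stops.

At that point, the profile $M$ of any safe strategy contains some $M_i$, and hence $C(I,M)\subseteq C(I,M_i)$. By Lemma 5.2, $K_d$ is the union of the cones $C(I,M_i)$ over all $I$ and $i$. ∎

### 5.3 From Cones to Matrix Interpretations

We need the following fact on Hilbert bases [Schrijver 1986, Sect. 16.4]. For a rational polyhedral cone $C\subseteq\mathbb R_{\ge0}^Q$, one can compute a finite set $G\subseteq C\cap\mathbb N^Q$ with two properties. Every vector of $C$ is a non-negative real combination of $G$. Every integer vector of $C$ is a combination of $G$ with coefficients from $\mathbb N$.

**Theorem 5.4** (Optimal Norm). *Given $J$ and a DP problem $(\mathcal D,\mathcal R,\Pi)$ with regular $\Pi$, one can compute*

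*(a) the set $\mathcal D_>$ of all pairs removed by some separable norm $(w,J)$ for this problem, and*

*(b) a matrix interpretation over $\mathbb N$ that orients $\mathcal D\cup\mathcal R$, orients $\mathcal D_>$ strictly, and whose norm vanishes outside $\Pi$.*

*Moreover, a single separable norm removes all of $\mathcal D_>$.*

*Proof.* Let $G_d$ be the union of Hilbert bases of the cones from Lemma 5.3.

(a) Introduce non-negative variables $b_\omega$ for $\omega\in\Omega$ and $b_{f,g}$ for $f\in\Sigma$ and $g\in G_{d(f)}$. Every place in (C) is a symbol $\omega$ or has the form $\alpha f$ with $\alpha\in Q$. Substituting

$$w(\omega)=b_\omega,\qquad w(\alpha f)=\sum_{g\in G_{d(f)}}b_{f,g}\,g_\alpha\tag{1}$$

turns the conditions (C) into a finite homogeneous system of linear inequalities.

Every separable norm for the problem yields a solution with the same strict inequalities. The reason is that its summands vanish outside $\Pi$, so $(w(\alpha f))_{\alpha\in Q}$ is a sum of vectors from $K_{d(f)}$. Conversely, each $g\in G_{d(f)}$ is the root vector of a $d(f)$-solution. So every solution of the linear system comes from a separable norm.

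Thus, linear programming decides membership in $\mathcal D_>$. Add up one rational solution for each pair of $\mathcal D_>$ and clear denominators. This gives a solution in $\mathbb N$ that is strict on all of $\mathcal D_>$.

(b) The coordinates of the interpretation are the pairs $(d,g)$ with $g\in G_d$. For $\alpha\in Q$, let the row $\rho_\alpha$ have the entry $g_\alpha$ at $(d,g)$. Let $b_f$ have the entry $b_{f,g}$ at $(d(f),g)$ and 0 elsewhere.

To define $N_a$, consider a coordinate $(d,g)$. By Lemma 5.2, $g$ is the root vector of a $d$-solution $W$ with values in $\mathbb N$. The function $(\alpha,y)\mapsto W(\alpha,ya)$ is a $\delta_a(d)$-solution. Its root vector $W(\cdot,a)$ is therefore an integer vector of $K_{\delta_a(d)}$. By (S1), there are numbers $n_h\in\mathbb N$ with

$$\sum_{h\in G_{\delta_a(d)}}n_h\,h_\alpha=g_{\alpha a}\qquad\text{whenever }\alpha,\alpha a\in Q.$$

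Such numbers can be found by enumeration. Let column $(d,g)$ of $N_a$ have the entry $n_h$ at $(\delta_a(d),h)$ and 0 elsewhere. Then

$$\rho_\alpha N_a=\rho_{\alpha a}\qquad\text{whenever }\alpha,\alpha a\in Q.\tag{2}$$

By (2), the coefficient of a variable $X$ in $[\ell]-[r]$ is the row

$$\sum_{\alpha\in occ(\ell,X)}\rho_\alpha-\sum_{\beta\in occ(r,X)}\rho_\beta .$$

Its entry at $(d,g)$ is non-negative, because $g$ satisfies (S2) and (S3) at the root. Also by (2), the weight of a place $\alpha f$ with $\alpha\in Q$ is $\rho_\alpha b_f$, which agrees with (1). So the constant coefficient is non-negative, and it is positive for $\mathcal D_>$.

Finally, let $z=a_1\cdots a_kf$. The vector $N_{a_1}\cdots N_{a_k}b_f$ is zero outside the coordinates $(d(z),g)$. If $\omega.i\,z\notin\Pi$, then $\rho_{\omega.i}$ vanishes on these coordinates by (S2). So the norm vanishes outside $\Pi$. ∎

### 5.4 Deciding the Existence of a Termination Proof

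A *proof by separable norms* starts with $(DP(\mathcal R_{\mathcal P}),\mathcal R_{\mathcal P},\Pi)$ for any admissible filter $\Pi$, regular or not. It applies the dependency graph processor and the norm processor with separable norms until no pairs are left. The weights and the set $J$ may change in every step.

**Theorem 5.5** (Decidability). *Given a definite program and an initial filter, it is decidable whether there is a proof by separable norms. If there is one, then one can compute a termination proof that uses $\Pi^*$, dependency graphs, and matrix interpretations over $\mathbb N$.*

*Proof.* Start with $\Pi^*$. Apply the dependency graph processor, and Theorem 5.4 for each of the finitely many sets $J$, as long as some problem becomes smaller. This process terminates. If no pairs remain, we have both kinds of proof.

Otherwise, the process stops with a strongly connected set $\mathcal D'$ that contains an arc and from which no separable norm removes a pair. Consider any attempted proof with a filter $\Pi$. By Theorem 3.4, $\Pi\subseteq\Pi^*$. We claim that after each step, one of its problems still contains $\mathcal D'$.

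The graph processor keeps $\mathcal D'$ inside one component. A separable norm for $(\mathcal D,\mathcal R_{\mathcal P},\Pi)$ with $\mathcal D'\subseteq\mathcal D$ is also a separable norm for $(\mathcal D',\mathcal R_{\mathcal P},\Pi^*)$, so it removes no pair of $\mathcal D'$. Hence, the attempt fails. ∎

Theorem 5.4 also applies to ordinary rewriting. Let $\mathcal D$ be a finite set of pairs of non-variable terms whose root symbols occur nowhere else in these terms. Treat the roots as non-nesting control symbols and all other symbols as data symbols. Let $\Pi$ be the set of all places. Lemma 4.6(a) then gives the following result.

**Corollary 5.6** (Matrix Interpretations of Unbounded Dimension). *For a left-linear DP problem $\mathcal D$ without rules, it is decidable whether some matrix interpretation over $\mathbb R_{\ge0}$, of any dimension, orients all pairs and at least one of them strictly. If so, one can compute such an interpretation over $\mathbb N$.*

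It makes no difference if root symbols are interpreted as vectors whose first components are compared strictly. One simply discards the other components.

## 6. UNDECIDABILITY WITHOUT SEPARABILITY

We now show that neither separability in Theorem 5.4 nor left-linearity in Corollary 5.6 can be dropped.

The use of squares comes from the undecidability proofs for rational series [Salomaa and Soittola 1978]. An additional argument is needed to obtain finite non-negative matrices. A similar passage from blocked correspondence problems to finite invariants occurs in Fijalkow et al. [2019].

**Theorem 6.1** (Undecidability). *Consider DP problems without rules where $\Pi$ contains all places and all data symbols have arity at most 1. It is undecidable whether some norm removes a pair. The same holds for matrix interpretations of unbounded dimension over $\mathbb N$, $\mathbb Q_{\ge0}$, or $\mathbb R_{\ge0}$.*

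*Proof.* An instance of the modified Post correspondence problem has an initial pair of words $(g_0,h_0)$ and pairs $(g_a,h_a)$ for $a$ in a finite set $T$. For $y=a_1\cdots a_k$, let $g(y)=g_0g_{a_1}\cdots g_{a_k}$, and define $h(y)$ likewise. Call $y$ *open* if one of these words is a prefix of the other.

The instance is *solvable* if $g(y)=h(y)$ for some $y$. It is *blocked* if it is not solvable and only finitely many $y$ are open. The standard reduction [Sipser 2012, Sect. 5.2] maps deterministic Turing machines that accept the empty input to solvable instances, and those that halt and reject to blocked instances. These two sets of machines are recursively inseparable.

So it suffices to construct a DP problem with two properties. For solvable instances, no norm removes a pair. For blocked instances, a matrix interpretation over $\mathbb N$ removes one.

*Arithmetization.* Let the letters be the digits $1,\dots,B-1$ in base $B$, and let $L$ bound the lengths of the given words. For $y$ of length $k$, put

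$$x=B^{L(k+1)}\cdot 0.g(y),\qquad s=B^{L(k+1)-|g(y)|}.$$

Define $x'$ and $s'$ from $h(y)$ in the same way. These are natural numbers with $s,s'\ge1$, and $x=x'$ iff $g(y)=h(y)$. Appending $a$ to $y$ has the effect

$$x\mapsto B^Lx+\nu s,\qquad s\mapsto\kappa s,$$

where $\nu=B^L\cdot0.g_a$ and $\kappa=B^{L-|g_a|}$. These are natural numbers with $\kappa\ge1$ and $\nu+\kappa\le B^L$. The numbers $x',s'$ change similarly, with coefficients $\nu',\kappa'$.

Let $m_1=1,m_2,\dots,m_{15}$ be the monomials of degree at most 2 in $x,s,x',s'$. Let $m_{16}=(x-x')^2-1$. Then there are natural numbers $e_i$ and $M_a[i,j]$ such that

$$m_i(\epsilon)=e_i\,m_1(\epsilon),\qquad m_i(ya)=\sum_{j\le15}M_a[i,j]\,m_j(y)\qquad(i\le15),\tag{3}$$

$$m_{16}+2xx'+1=x^2+x'^2.\tag{4}$$

Equation (4) is linear in the $m_i$. Together, (3) and (4) determine all values $m_i(y)$ from $m_1(\epsilon)$.

*The DP problem.* The data symbols are the unary symbols $a\in T$ and two constants $\mathsf e$ and $\mathsf c$. There is one control symbol $F$. It has a block of arguments for each $m_i$, at least as long as every coefficient in (3) and (4). Its first argument belongs to $m_1$. In the following pairs, all arguments that are not mentioned are $\mathsf c$. We include each of them in *both* directions.

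1. $X$ in one argument of a block, against $X$ in another argument of that block.
2. $\mathsf e$ in block $i$, against $e_i$ copies of $\mathsf e$ in block 1, for $i\le15$.
3. $a(X)$ in block $i$, against $M_a[i,j]$ copies of $X$ in each block $j$, for $i\le15$.
4. Copies of $X$ according to the left side of (4), against copies according to its right side.

Finally, we add the two pairs

$$F(X_1,\dots,X_n)\to F(\mathsf c,\dots,\mathsf c),\qquad F(\mathsf e,\mathsf c,\dots,\mathsf c)\to F(\mathsf c,\dots,\mathsf c).$$

*Solvable instances.* Suppose that a norm removes a pair. It cannot remove a pair that is present in both directions. The first additional pair forces $w(F.j\;\mathsf c)=0$ for all $j$, so it cannot be removed either. Hence, the norm removes the last pair, which means $\lambda=w(F.1\;\mathsf e)>0$.

For the pairs of kinds 1–4, both (V) and (C) hold with equality. By kind 1, the weights are the same for all arguments in a block. Kinds 2–4 impose (3) and (4). Therefore, for $j$ in block $i$,

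$$w(F.j\;a_k.1\cdots a_1.1\;\mathsf e)=\lambda\,m_i(a_1\cdots a_k).$$

For $i=16$ and a solution of the instance, this weight is $-\lambda<0$, a contradiction.

*Blocked instances.* If $y$ is not open, then $g(y)$ and $h(y)$ differ in some digit. Thus $x+s\le x'$ or $x'+s'\le x$.

In the first case, we change to the non-negative variables $x$, $\bar s=s-1$, $s'$, and $\Delta=x'-x-s$. Appending $a$ has the effect

$$
\begin{aligned}
x&\mapsto B^Lx+\nu(\bar s+1), & \bar s&\mapsto\kappa\bar s+\kappa-1,\\
s'&\mapsto\kappa's', & \Delta&\mapsto B^L\Delta+(B^L-\nu-\kappa)(\bar s+1)+\nu's'.
\end{aligned}
$$

All coefficients are in $\mathbb N$. So the 15 monomials of degree at most 2 in the new variables are transformed by a matrix over $\mathbb N$. Moreover, each $m_i$ is a combination of these monomials with coefficients in $\mathbb N$. In particular, $m_{16}=(\Delta+\bar s+1)^2-1$. The second case is symmetric.

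The interpretation has one coordinate for each open $y$ and 15 coordinates for each of the two cases. For open $y$, let $\xi(y)$ be its unit vector. For all other $y$, let $\xi(y)$ hold the values of the 15 monomials in the coordinates of the appropriate case.

Let $N_a$ map $\xi(y)$ to $\xi(ya)$ for open $y$, and let it act on the other 30 coordinates by the matrices above. Let the row $\rho_i$ have the entry $m_i(y)$ at an open $y$, and the coefficients of $m_i$ at the other coordinates. Since no $y$ is a solution, $m_{16}(y)\ge0$. So all entries are in $\mathbb N$.

Define $[\mathsf c]=0$, $[\mathsf e]=\xi(\epsilon)$, and $[a](v)=N_av$. Let $[F]$ multiply each argument in block $i$ by $\rho_i$ and add the results. By construction,

$$\rho_i\,\xi(y)=m_i(y),\qquad \rho_iN_a=\sum_jM_a[i,j]\,\rho_j\quad(i\le15),$$

and the rows satisfy (4). So both sides of each pair of kinds 1–4 have the same interpretation. The first additional pair is oriented, and the last pair is oriented strictly. ∎

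These pairs arise from logic programs. They are the recursive dependency pairs of the program with a clause $f(\vec s)$ :- $f(\vec t)$ for each pair $F(\vec s)\to F(\vec t)$.

## 7. EXAMPLES AND DISCUSSION

### 7.1 Examples

We treat Example 1.1 and the two programs that Schneider-Kamp et al. [2009, Sect. 7.2] give for the failures (I) and (II). Weights that are not mentioned are 0.

*Example 7.1.* For Example 1.1, start with all places and remove the following:

- the second arguments of $\mathsf{gen}_{in}$ and $\mathsf{GEN}_{in}$,
- the arguments of nesting symbols that store $Y$, or that store $L$ in the recursive clause of $\mathsf{gen}$, and
- in all other list arguments, the paths with a prefix in $(\bullet.2\;\bullet.2)^*\,\bullet.2\;\bullet.1$.

The remaining set is admissible, so it is contained in $\Pi^*$. It includes the whole argument of $\mathsf{NAT}_{in}$. The recursions of $\mathsf{gen}$ and $\mathsf{nat}$ are handled by counting the symbols $\mathsf s$ in their first arguments. The recursion of $\mathsf{chk}$ is handled by counting list cells.

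*Example 7.2.* For the following program and ground queries, no ordinary argument filter leads to a termination proof.

```
p(X) :- q(f(Y)), p(Y).     p(g(X)) :- p(X).     q(g(Y)).
```

Here, $\Pi^*$ omits only the places $\mathsf q_{in}.1\;\mathsf f.1\;z$ and $\mathsf Q_{in}.1\;\mathsf f.1\;z$. The pairs on cycles are

$$\mathsf P_{in}(X)\to\mathsf U_1(\mathsf q_{in}(\mathsf f(Y)),X),\qquad\mathsf U_1(\mathsf q_{out}(\mathsf f(Y)),X)\to\mathsf P_{in}(Y),\qquad\mathsf P_{in}(\mathsf g(X))\to\mathsf P_{in}(X).$$

Take $J=\{\mathsf U_1\}$ and, for all $z$,

$$w(\mathsf P_{in})=w(\mathsf P_{in}.1\;z)=w(\mathsf q_{out}.1\;\mathsf f.1\;z)=1,\qquad w(\mathsf q_{out}.1\;\mathsf f)=2.$$

This unsplit norm removes all three pairs.

*Example 7.3.* The second program needs larger coefficients than the search of Schneider-Kamp et al. provides. Its pairs on cycles are

$$\mathsf F_{in}(X,Y)\to\mathsf G_{in}(\mathsf s^5(X),Y),\qquad\mathsf F_{in}(\mathsf s(X),Y)\to\mathsf F_{in}(X,Y),\qquad\mathsf G_{in}(\mathsf s^6(X),Y)\to\mathsf F_{in}(X,Y).$$

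They are all removed by $J=\varnothing$, $w(\mathsf F_{in})=11$, and $w(\mathsf F_{in}.1\;z)=w(\mathsf G_{in}.1\;z)=2$.

By Theorem 5.5, our algorithm succeeds on all three programs. It needs no heuristic, no type assignment, and no bound on dimensions or coefficients.

### 7.2 Limitations

Theorem 5.5 decides the existence of a certain kind of proof. Termination itself is undecidable, so the method fails for some terminating programs. The main restrictions are the following.

1. Norms are additive and are compared weight by weight. A nested call contributes a single number, with coefficient 0 or 1. So for problems with rules, we do not cover arbitrary matrix interpretations of the defined symbols. Non-linear polynomial orders and path orders are not covered either, although Theorem 3.5 allows their use with $\Pi^*$.
2. The filter and the weights of a predicate do not depend on its call site. Our proofs also apply after predicates have been copied for different modes, but they do not choose the copies. Exact context-sensitive analysis of such data dependences is undecidable [Reps 2000].
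3. We give no complexity bound for Theorem 5.4 and no bound on the resulting dimension. The algorithms have not been implemented.

## 8. CONCLUSION

We have shown that the filter refinement problem of the transformational approach has a greatest solution once filters may depend on paths, and that this solution is regular and computable.

For separable linear norms, arbitrary real weights can be replaced by a computable matrix interpretation over $\mathbb N$. Consequently, one can decide for every definite program whether filters, dependency graphs, and such norms suffice to prove termination. A negative answer excludes all proofs of this kind.

For DP problems without rules, the existence of a matrix interpretation of unbounded dimension that removes a pair is decidable in the left-linear case and undecidable in general. The complexity of the decidable case remains open.
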